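# Epistemic Planning under Interaction Axioms: Undecidability with Commutativity and Exact Complexity at Finite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burigana, Felli, Montali and Troquard proposed to make epistemic planning decidable by adding interaction axioms to S5$_n$, and stated that knowledge commutativity suffices. We show that it does not: for every $n\ge2$, plan existence remains undecidable, even without postconditions. We then determine which axioms bound the search space. A consistent normal extension of S5$_n$ has finitely many minimal states over each finite set of atoms exactly when, on its finite frames, common knowledge of nonrigid groups is reached at a fixed level. Every such logic has a finite *rank* $r$, and its plan existence problem is $(r+1)$-EXPSPACE-complete ($r$-EXPSPACE-complete for single-pointed tasks). Under commutativity a finite rank is at most $n$. Finally, for commutative logics that have two agents or are closed under commuting subframes, finite rank is also necessary for decidability. A three-agent example shows that this hypothesis cannot be dropped.

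## 1 Introduction

Planning in Dynamic Epistemic Logic (DEL) lets actions and goals refer to what agents know about one another. The price is that plan existence is undecidable with two S5 agents [2]. Syntactic restrictions offer little relief, since preconditions of modal depth one and no postconditions already give undecidability [1].

Burigana et al. [7] suggested a *semantic approach*: leave the formulae unrestricted, strengthen the logic, and reject plans that visit states violating its axioms. Their main theorem asserts decidability for C-S5$_n$, the extension of S5$_n$ by

$$\mathbf C\qquad \Box_i\Box_j\varphi\to\Box_j\Box_i\varphi .$$

That theorem is false, so it cannot be strengthened as it stands. We replace it with a classification that covers every logic to which its method, a bound on the size of states, can apply. Our contribution has three parts.

First, we prove that planning in C-S5$_n$ is undecidable for all $n\ge2$ (Theorem 1). This refutes Theorem 3 of [7], and also its generalizations, Theorems 4 and 6.

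Second, we identify the axioms that do bound states. Given formulae $\psi_1,\dots,\psi_n$, let

$$\mathsf E\varphi:=\varphi\wedge\bigwedge_{i}(\psi_i\to\Box_i\varphi),\qquad\qquad \mathbf{Fin}_k\quad \mathsf E^k\varphi\to\mathsf E^{k+1}\varphi .$$

A consistent normal extension of S5$_n$, commutative or not, has bounded states if and only if its finite frames validate some $\mathbf{Fin}_k$ (Theorem 2). For *each* such logic we obtain the exact complexity of plan existence from one number, its rank (Theorem 3). The logic need not be given by a recursive set of axioms.

Third, we return to commutativity. For $k\ge n$, planning in C-S5$_n+\mathbf{Fin}_k$ is $(n+1)$-EXPSPACE-complete (Theorem 4). If an extension of C-S5$_n$ has two agents or is closed under commuting subframes, then it has decidable plan existence *exactly* when its finite frames validate some $\mathbf{Fin}_k$ (Theorem 5). This equivalence fails for arbitrary three-agent extensions (Theorem 6).

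Section 2 fixes the framework. Sections 3–5 present the three parts in order, and Section 6 discusses related work. The longer proofs are in the Appendix.

## 2 Dynamic Epistemic Logic

We use the definitions of [7].

### 2.1 Epistemic Models

The agents are $1,\dots,n$. Formulae are built from atoms using Boolean connectives, knowledge operators $\Box_i$ with duals $\Diamond_i$, and common knowledge operators.

A *frame* is a finite nonempty set $W$ with equivalence relations $R_1,\dots,R_n$. An *$i$-cell* is a class of $R_i$, and cells of different agents count as different objects. For a group $G$, we write $R_G$ for the equivalence generated by the $R_i$ with $i\in G$. The classes for the group of all agents are the *components*. A frame is *commuting* if $R_i\circ R_j=R_j\circ R_i$ for all $i,j$, which is the frame condition of $\mathbf C$. A *p-morphism* is a surjection between frames that maps every $i$-cell onto an $i$-cell. We call its target an *image* of its source.

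A *state* is a frame with a valuation and a nonempty set of designated worlds. It satisfies a formula if all its designated worlds do. Its *contraction* is obtained by discarding the components without designated worlds and merging bisimilar worlds. A state is *minimal* if contraction does not change it.

### 2.2 Event Models and Product Update

An *action* is a frame of events with a nonempty set of designated events. Each event $e$ has a precondition $pre(e)$ and, for each atom $p$, a postcondition $post(e)(p)$. Atoms that we do not mention are left unchanged. An action is *applicable* if every designated world satisfies the precondition of some designated event.

The *product update* consists of the pairs $(w,e)$ with $w\models pre(e)$. Relations and designation are taken coordinatewise, and $p$ holds at $(w,e)$ iff $w\models post(e)(p)$.

### 2.3 Plan Existence Problem

A *logic* is a consistent normal extension $L$ of S5$_n$. An *$L$-frame* is a frame, hence finite, that validates $L$. The one-world frame is an $L$-frame, and $L$-frames are closed under components, disjoint unions and images [5]. States and actions on $L$-frames are *$L$-states* and *$L$-actions*.

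**Definition 1.** An *$L$-task* consists of a finite set of atoms, an initial $L$-state, a finite set of $L$-actions and a goal formula. A *solution* is a sequence of successively applicable actions that visits only $L$-states and ends in a state satisfying the goal. $\mathrm{PlanEx}(L)$ asks whether a given $L$-task has a solution. A task is *single-pointed* if its initial state and its actions each have one designated point.

As in [7], states are kept minimal, so every update is followed by contraction. Truth and updates respect bisimilarity, and contraction preserves $L$-states. Our reductions may therefore work with uncontracted states, provided these are $L$-states.

Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. The class $h$-EXPSPACE allows space $\exp_h$ of a polynomial, so $0$-EXPSPACE is PSPACE. Hardness refers to polynomial-time reductions, with $L$ fixed.

## 3 Semantic Approach and Commutativity

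In a commuting frame, any two worlds of a component are at most $n$ steps apart. Lemmata 3 and 4 of [7] infer from this that minimal states have bounded size. The inference fails, as a classical example from the theory of cylindric algebras shows [3, 11].

**Example 1.** On $\{1,\dots,m\}^2$, let agent 1 know the first coordinate and agent 2 the second. Let $p$ hold at $(a,b)$ iff $a<b$. Define
$$\chi_0=\top,\qquad \theta_{t+1}=\Diamond_2(\chi_t\wedge p),\qquad \chi_{t+1}=\Diamond_1(\theta_{t+1}\wedge\neg p).$$
By induction, $\chi_t$ defines $a>t$ and $\theta_t$ defines $b>t$. This commuting model thus has $m^2$ pairwise non-bisimilar worlds over a single atom.

To refute the theorem as well as its proof, we reduce from the following result.

**Fact 1** ([2]). *Plan existence in S5$_2$ is undecidable for tasks without postconditions and without common knowledge.*

Call a two-agent frame *full* if every 1-cell meets every 2-cell. A *grid* is a full frame $A\times B$ whose cells are its rows and its columns. A *type* is a map $\tau$ from $\{1,\dots,n\}$ to $\{\mathrm{row},\mathrm{col},\mathrm{id},\mathrm{all}\}$ that takes both the values row and col. For a full frame $F$, the $n$-agent frame $F^\tau$ gives agent $i$ the relation $R_1$, $R_2$, the identity or the universal relation, according to $\tau(i)$. If $F$ is a grid, we call $F^\tau$ a *$\tau$-grid*. All $\tau$-grids are commuting.

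**Theorem 1.** *Let $n\ge2$, and suppose that for some type $\tau$ all $\tau$-grids are $L$-frames. Then $\mathrm{PlanEx}(L)$ is undecidable, even for tasks without postconditions in which every executable action sequence visits only $L$-states. In particular, this holds for C-S5$_n$ and every logic contained in it.*

*Proof.* We first show that $F^\tau$ is an $L$-frame whenever $F$ is full. Let $F$ have $N$ worlds, and let $X$ and $Y$ be its sets of 1-cells and 2-cells. Choose surjections $g_{xy}:\mathbb Z_N\to x\cap y$. The map
$$((x,a),(y,b))\mapsto g_{xy}(a+b)$$
is a p-morphism onto $F^\tau$ from the $\tau$-grid on $(X\times\mathbb Z_N)\times(Y\times\mathbb Z_N)$.

Now take a task $T$ as in Fact 1 and a fresh atom $d$. Let $\varphi^\flat$ result from $\varphi$ by recursively replacing $\Box_i\chi$ with $\Box_i(\neg d\to\chi^\flat)$. We modify $T$ as follows.

- For each 1-cell and each 2-cell of the initial state, add a world belonging to both. The atom $d$ holds exactly at the new worlds.
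- Pad each action in the same way, with new events whose precondition is $d$. An old event $e$ gets the precondition $\neg d\wedge pre(e)^\flat$.
- Keep the designated points, and replace the goal $\varphi_g$ with $\varphi_g^\flat$.

Two properties hold after every executable sequence, by induction on its length.

(a) The restriction to the $\neg d$-worlds is the corresponding state of $T$. Indeed, old events pair only with $\neg d$-worlds, new events pair only with $d$-worlds, and $\varphi^\flat$ evaluates $\varphi$ in the restriction.

(b) Every 1-cell meets every 2-cell in a $d$-world. Indeed, let a 1-cell and a 2-cell of the update lie in $D_1\times D_1'$ and $D_2\times D_2'$, for cells $D_i$ of the state and $D_i'$ of the action. A $d$-world of $D_1\cap D_2$, paired with a new event of $D_1'\cap D_2'$, belongs to both.

By (a), the new task has the same solutions as $T$. By (b), all its states are full, as are its actions. Finally, replace each frame $F$ with $F^\tau$, and rename agents 1 and 2 in formulae to a row agent and a column agent. This replacement commutes with product update. We obtain an $L$-task with the same solutions as $T$, all of whose reachable states are $L$-states. ∎

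The logics C$^b$-S5$_n$ and wC$_\ell$-S5$_n$ of [7] are contained in C-S5$_n$, so they are undecidable for planning too. The reduction adds one atom and preserves modal depth, so lower bounds for S5$_2$ with bounded-depth preconditions, such as that of [1], carry over. The characterization of common knowledge in [7, Theorem 2] is unaffected.

## 4 Epistemic Planning with Finitary Knowledge

Commutativity makes common knowledge finitary for *fixed* groups. The operator $\mathsf E$ concerns the group of those $i$ for which $\psi_i$ holds, whose membership varies between worlds. Such groups are called *nonrigid* [9]. The schema $\mathbf{Fin}_k$, taken for all $\varphi,\psi_1,\dots,\psi_n$, says that iterating $\mathsf E$ reaches its fixpoint within $k$ rounds. We relate it to a structural measure.

The *incidence graph* $I(F)$ has the worlds and cells of $F$ as vertices, and joins each world to its $n$ cells. Paths do not repeat vertices, while walks may. A *piece* is a nonempty connected set of vertices that contains all worlds of each of its cells. Deleting cells from a piece leaves components that are again pieces.

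**Definition 2 (Rank).** A piece is *$(0,c)$-small* if it has at most $c$ vertices. It is *$(r+1,c)$-small* if deleting at most $c$ of its cells, possibly none, leaves only $(r,c)$-small components. A connected frame $F$ is $(r,c)$-small if $I(F)$ is. The *rank* of $L$ is the least $r$ such that, for some $c$, all connected $L$-frames are $(r,c)$-small. It is infinite if there is no such $r$.

**Lemma 1.** *Fix $n,r,c$. Consider a minimal state over $p\ge1$ atoms whose components are $(r,c)$-small. Each component has at most $\exp_r(O(p))$ worlds, and the state has at most $\exp_{r+1}(O(p))$ worlds.*

We also use a theorem of Galvin, Rival and Sands.

**Fact 2** ([10]). *For all $s,m$, every graph with a sufficiently long path has an induced path on $m$ vertices or a subgraph $K_{s,s}$.*

**Theorem 2.** *For every logic $L$, the following are equivalent.*

1. *Some $\mathbf{Fin}_k$ is valid on all $L$-frames.*
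2. *Paths in the incidence graphs of $L$-frames have bounded length.*
3. *$L$ has finite rank.*
4. *Over each finite set of atoms, minimal $L$-states have bounded size.*
5. *Over $n+1$ atoms, minimal $L$-states have bounded size.*

*Proof.* (1⇒2) Worlds have degree $n$, so $I(F)$ contains no $K_{n+1,n+1}$. If paths are unbounded, Fact 2 gives an induced path $w_0,C_1,w_1,\dots,C_{k+1},w_{k+1}$. Let $\varphi$ be false only at $w_0$. Let $\psi_i$ be true exactly at those $w_t$, $t\ge1$, for which $C_t$ is an $i$-cell. The only worlds of the path in $C_t$ are $w_{t-1}$ and $w_t$. By induction, $\mathsf E^t\varphi$ is false exactly at $w_0,\dots,w_t$. So $\mathbf{Fin}_k$ fails at $w_{k+1}$.

(2⇒3) Let $w$ be a world of a piece $U$ such that every path in $U$ starting at $w$ has at most $m$ cells. We show by induction that $U$ is $(m,n)$-small. If $m=0$, then $U=\{w\}$. Otherwise, delete the cells of $w$ that lie in $U$. Every component other than $\{w\}$ contains a world $w'$ of a deleted cell $C$. A path from $w'$ in that component can be prefixed with $w,C$, so it has at most $m-1$ cells, and the induction hypothesis applies.

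(3⇒4) is Lemma 1, and (4⇒5) is immediate.

(5⇒1) Let $k$ be the bound. Interpret $\varphi,\psi_1,\dots,\psi_n$ as atoms on an $L$-frame, designate all worlds, and contract. The sets defined by $\mathsf E^t\varphi$ decrease, and remain constant once two consecutive ones coincide. There are at most $k$ worlds, so this happens by step $k$. ∎

A finite search space does not by itself give an algorithm, because the planner must also recognize $L$-states. At finite rank it always can.

**Lemma 2.** *If $L$ has finite rank, then $L$-frames can be recognized in polynomial space.*

For lower bounds, we need $L$-frames that actions can enlarge in a controlled way.

**Definition 3 (Template).** A *template of height $r$* is a connected frame $F$, a map $\mathrm{lv}$ from the vertices of $I(F)$ to $\{0,\dots,r\}$, and a world $x_*$ of level $r$, such that:

- $\mathrm{lv}(C)\le\mathrm{lv}(x)$ whenever $x\in C$;
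- for each $j<r$, some closed walk from $x_*$ has minimum level exactly $j$.

For nonempty finite sets $B=(B_1,\dots,B_r)$, the frame $F[B]$ has the worlds $(x,b_1,\dots,b_{\mathrm{lv}(x)})$ with $b_j\in B_j$. Two worlds $(x,b)$ and $(y,b')$ are $i$-related iff $x,y$ lie in one $i$-cell $C$ and $b,b'$ agree up to coordinate $\mathrm{lv}(C)$. The template is an *$L$-template* if every $F[B]$ is an $L$-frame.

**Lemma 3.** *A logic $L$ of finite rank $r$ has an $L$-template of height $r$.*

**Lemma 4.** *If there is an $L$-template of height $r$, then $\mathrm{PlanEx}(L)$ is $(r+1)$-EXPSPACE-hard, and $r$-EXPSPACE-hard for single-pointed tasks.*

**Theorem 3.** *Let $L$ be a logic of finite rank $r$. Then $\mathrm{PlanEx}(L)$ is $(r+1)$-EXPSPACE-complete, and $r$-EXPSPACE-complete for single-pointed tasks. In particular, it is decidable for every logic containing some $\mathbf{Fin}_k$.*

*Proof.* Hardness follows from Lemmata 3 and 4. For membership, guess a solution one action at a time, storing only the current minimal state. Lemma 1 bounds the size of this state. In a single-pointed task the state is connected, so the smaller bound applies. Model checking, update and contraction take polynomial time in the sizes of the state and the task. By Lemma 2, testing that the result is an $L$-state takes polynomial space. Savitch's theorem removes the nondeterminism. ∎

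## 5 Strengthening the Principle of Commutativity

In this section $n\ge2$, and a logic is *commutative* if it contains $\mathbf C$. Although commutativity does not make the rank finite, it limits the finite values.

**Lemma 5.** *A commutative logic of finite rank has rank at most $n$.*

This yields a corrected form of the main theorem of [7], with matching bounds.

**Theorem 4.** *For $k\ge n$, plan existence in C-S5$_n+\mathbf{Fin}_k$ is $(n+1)$-EXPSPACE-complete, and $n$-EXPSPACE-complete for single-pointed tasks.*

*Proof.* The upper bounds follow from Theorems 2 and 3 and Lemma 5. For the lower bounds, we apply Lemma 4 to the one-world template of height $n$ whose $i$-cell has level $i-1$. Each $F[B]$ satisfies $R_1\supseteq\dots\supseteq R_n$, so it is commuting. It remains to check $\mathbf{Fin}_k$.

The formula $\mathsf E^t\varphi$ fails at $w_0$ iff there is a sequence $w_0R_{i_1}w_1\cdots R_{i_s}w_s$ with $s\le t$, where $\psi_{i_u}$ holds at $w_{u-1}$ for each $u$ and $\varphi$ fails at $w_s$. If $i_u\le i_{u+1}$, then $w_u$ can be omitted. So a shortest such sequence has $i_1>\dots>i_s$, and $s\le n$. Hence $\mathbf{Fin}_k$ is valid for $k\ge n$. ∎

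We now ask whether finite rank is necessary. Under commutativity, long paths force large grids between two individual agents.

**Lemma 6.** *For all $n,k$ there is a bound $\lambda$ with the following property. If $F$ is commuting and $I(F)$ has a path with $\lambda$ cells, then for some $i\neq j$, some $R_{\{i,j\}}$-class contains at least $k$ $i$-cells and at least $k$ $j$-cells.*

Call a commutative logic $L$ *stable* if every commuting subframe of an $L$-frame is an $L$-frame. In other words, a public announcement that preserves $\mathbf C$ preserves $L$. Every extension of C-S5$_n$ by axioms with universal frame conditions is stable. We need Rado's canonical partition theorem for products.

**Fact 3** ([15]). *For every $m$ and all sufficiently large $k$, every equivalence relation on a $k\times k$ array restricts, on some $m\times m$ subarray, to "same row", "same column", the identity or the universal relation.*

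**Theorem 5.** *Let $L$ be commutative, and assume that $n=2$ or that $L$ is stable. If some $\mathbf{Fin}_k$ is valid on all $L$-frames, then $\mathrm{PlanEx}(L)$ is $(r+1)$-EXPSPACE-complete, where $r\le n$ is the rank of $L$. Otherwise it is undecidable, even without postconditions.*

*Proof.* The first case follows from Theorems 2 and 3 and Lemma 5. In the second case, Theorem 2 and Lemma 6 give agents $i\ne j$ such that, for every $k$, some $L$-frame has an $R_{\{i,j\}}$-class with at least $k$ cells of each of them. By commutativity, each of these $i$-cells meets each of these $j$-cells.

If $n=2$, the class is a component. Grouping its 1-cells and its 2-cells gives a p-morphism onto any grid with sides at most $k$. So all grids are $L$-frames.

If $L$ is stable, choose $k$ cells of each of the two agents, and one world in each intersection. Apply Fact 3 to this array once for every other agent. For each $m$, taking $k$ large yields a subframe that is an $m\times m$ $\tau$-grid for some type $\tau$. It is commuting, and hence an $L$-frame. One type occurs for infinitely many $m$, and by stability all grids of that type are $L$-frames.

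In both cases Theorem 1 applies. ∎

The hypothesis of Theorem 5 cannot be removed.

**Theorem 6.** *There is a commutative three-agent logic of infinite rank whose plan existence problem is decidable.*

## 6 Related Works

Work on the syntactic approach is surveyed in [6], and Achilleos [1] settled the remaining case of the modal depth classification. The semantic approach is due to [7], following the study of standard modal logics in [2]. Table 1 summarizes our results in that setting.

| Logic | Earlier statement | This paper |
|---|---|---|
| C-S5$_n$, wC$_\ell$-S5$_n$, C$^b$-S5$_2$ ($n\ge2$) | decidable [7] | undecidable |
| any logic of finite rank $r$ | | $(r+1)$-EXPSPACE-complete |
| C-S5$_n+\mathbf{Fin}_k$ ($k\ge n\ge2$) | | $(n+1)$-EXPSPACE-complete |
| commutative, infinite rank, stable or $n=2$ | | undecidable |

*Table 1: Plan existence under the semantic approach.*

The closest results in modal logic concern two agents. Bezhanishvili [3] proved that C-S5$_2$, known there as S5$^2$, is not locally tabular, whereas all its proper extensions are. Bezhanishvili and Hodkinson [4] proved these extensions finitely axiomatizable using better-quasi-orders. Together, their results imply the decidability part of Theorem 5 for $n=2$, though not its exact complexity bounds. Our Lemma 2 extends their method to any number of agents and drops commutativity.

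Shapirovsky and Shehtman [17] showed that local tabularity forces long paths to have shortcuts, which is akin to the necessity of condition 2 in Theorem 2. Our rank is a uniform finite variant of Schmidt's rank of rayless graphs [16]. The implication (2⇒3) adapts the usual argument relating path length to tree-depth [14]. The nested counters of Lemma 4 follow an idea of Stockmeyer [18].

## 7 Conclusions

What bounds the search space is finitary common knowledge for nonrigid groups, a stronger property than the one for fixed groups that commutativity provides. Whenever it holds, the rank of the logic determines the complexity of planning. For stable commutative logics, and for all commutative two-agent logics, it also marks the boundary of decidability.

Two questions remain open. We have not characterized the decidable logics of infinite rank, which exist by Theorem 6. Moreover, the algorithm of Lemma 2 uses a finite list of forbidden frames that depends on $L$, and we give no procedure for computing this list from axioms.

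## Appendix

## A Epistemic Planning with Finitary Knowledge

### A.1 Trees of pieces

Fix $r$ and $c$. A *witness* that a connected frame $F$ is $(r,c)$-small is a tree of pieces with all leaves at depth $r$. The root is $I(F)$, and the children of a node are the components left after its deletion.

Each world *belongs* to the leaf that contains it. Each cell belongs to the node at which it is deleted, or to the leaf that contains it if it is never deleted. The node of a cell is an ancestor of the leaves of all its worlds, where a node counts as its own ancestor. Number the cells belonging to each node. The $a$-th cell of a node of depth $j$ has *address* $(j,a)$. Label each leaf with a list of its worlds, giving for each world the addresses of its $n$ cells. The set of possible labels is finite.

Conversely, every tree $t$ with such labels and all leaves at depth $r$ defines a frame $\mathrm{Fr}(t)$. Its worlds are the pairs $(u,x)$, where $u$ is a leaf and $x$ is a position in its list. Two worlds are $i$-related iff they have the same $i$-th address $(j,a)$ and their leaves have the same ancestor at depth $j$. Their cell belongs to that ancestor. If $t$ is a witness for $F$, then $\mathrm{Fr}(t)\cong F$.

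A *folding* $f:t\to t'$ preserves the root and the leaf labels, and maps the children of each node *onto* the children of its image. It thus maps the leaves below any node onto the leaves below the image of that node. Consequently, $(u,x)\mapsto(f(u),x)$ is a p-morphism from $\mathrm{Fr}(t)$ onto $\mathrm{Fr}(t')$.

The *core* of a leaf is its label, and the core of an inner node is the set of the cores of its children. There are finitely many cores. We view a core as a tree whose children are its elements. By induction, every tree folds onto the core of its root.

### A.2 Proof of Lemma 1

Include the valuations of the worlds in the labels. There are then $q_0=2^{O(p)}$ labels, and at most $q_{h+1}=2^{q_h}$ cores of height $h+1$. Folding the witness of a component onto its core preserves valuations, so it identifies only bisimilar worlds. By minimality, it induces an isomorphism of models. The component therefore has at most $c\,q_0\cdots q_{r-1}$ worlds. Distinct components have distinct cores, again by minimality, so there are at most $q_r$ components. ∎

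### A.3 Proof of Lemma 2

We use the following facts about better-quasi-orders (bqos) [12, 13]. Finite quasi-orders are bqos, and bqos are well-quasi-orders. Bqos are closed under finite intersections, pullbacks along maps, and enlargement of the quasi-order. If $Q$ is a bqo, then so are:

- the finite sequences over $Q$, where $s\le s'$ iff $s$ is termwise below a subsequence of $s'$;
- the subsets of $Q$, where $A\le A'$ iff every member of $A'$ is above some member of $A$.

Write $t'\preceq t$ if $t$ folds onto $t'$. We show by induction on the height that $\preceq$ is a bqo. At height 0 it is equality on a finite set. For the step, list the children of each root in an arbitrary order. Suppose that the children of $t'$ are below those of $t$ both as sequences and as sets. The first comparison matches the children of $t'$ with distinct children of $t$ that fold onto them. The second lets us fold each remaining child of $t$ onto some child of $t'$. Hence $t'\preceq t$. So $\preceq$ contains the intersection of two bqos, and is a bqo.

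Choose $r,c$ such that all connected $L$-frames are $(r,c)$-small. By the above, connected $(r,c)$-small frames are well-quasi-ordered by "is an image of". Those that are not $L$-frames form an upward closed set, with finitely many minimal members $G_1,\dots,G_s$ up to isomorphism. A frame is thus an $L$-frame iff each of its components is $(r,c)$-small and has no $G_u$ as an image. Exhaustive search checks both conditions in polynomial space. ∎

### A.4 Proof of Lemma 3

For $r=0$, take the one-world frame. Let $r\ge1$, and fix $c$ such that all connected $L$-frames are $(r,c)$-small. Call every leaf *$m$-branching*, and call an inner node $m$-branching if it has at least $m$ $m$-branching children.

**Step 1: a node of height $h\ge1$ that is not $m$-branching is $(h-1,mc)$-small.** If $h=1$, it has fewer than $m$ children, and so at most $mc$ vertices. If $h\ge2$, delete the cells belonging to the node and to its $m$-branching children. There are at most $mc$ of these. Each remaining component is either a child that is not $m$-branching or a grandchild. The former are $(h-2,mc)$-small by induction, and the latter are $(h-2,c)$-small.

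Since the rank is exactly $r$, it follows that for every $m$ some connected $L$-frame has a witness with an $m$-branching root.

**Step 2: a uniform subtree.** Colour each leaf with the sequence of the cores of its ancestors, and let $q$ bound the number of colours. A complete $qm$-ary tree with $q$-coloured leaves has a complete $m$-ary subtree of the same depth whose leaves share one colour. To see this, work upwards, keeping at each node $m$ children of the same colour. One colour $(\kappa_0,\dots,\kappa_r)$ arises for infinitely many $m$. So, for every $m$, some connected $L$-frame has a witness $t_m$ containing a complete $m$-ary subtree of depth $r$ whose nodes at depth $j$ have core $\kappa_j$. Call these nodes *selected*.

**Step 3: the frames.** For $B=(B_1,\dots,B_r)$, define a tree $t[B]$. Its *skeleton* consists of the tuples $(b_1,\dots,b_j)$ with $0\le j\le r$, ordered by prefix, and the skeleton leaves have label $\kappa_r$. Each skeleton node of depth $j<r$ also receives, as further children, one copy of each tree $\kappa\in\kappa_j$.

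If $m>\max_j|B_j|$, then $t_m$ folds onto $t[B]$. Indeed, at a selected node of depth $j$ already sent to the skeleton, send $|B_{j+1}|$ selected children bijectively to the skeleton children and continue recursively. Fold every other child onto the copy of its own core. Every copy is reached, and in particular that of $\kappa_{j+1}$, because a selected child is left over. So $\mathrm{Fr}(t[B])$ is a connected $L$-frame.

Let $t[1]$ be the tree obtained when all $B_j$ are singletons, and put $F=\mathrm{Fr}(t[1])$. The level of a node of $t[1]$ is the depth of its deepest skeleton ancestor. Worlds and cells take the level of the node to which they belong, so $\mathrm{lv}(C)\le\mathrm{lv}(x)$ for $x\in C$. The nodes of $t[B]$ are the tuples $(\nu,b_1,\dots,b_{\mathrm{lv}(\nu)})$ with $\nu$ a node of $t[1]$. Hence $\mathrm{Fr}(t[B])\cong F[B]$. Let $x_*$ be the first world of the skeleton leaf.

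**Step 4: the walks.** Let $j<r$. Take all $|B_h|=2$, and compose the foldings $t_3\to t[B]\to t[1]$. In $t_3$, choose a node $U$ of depth $j$ and two leaves below different children of $U$, all sent to the skeleton. The first worlds of these leaves are joined by a path inside the piece $U$. This path must use a cell deleted at $U$, and all its vertices belong to nodes below or equal to $U$. Its image in $F$ is a closed walk from $x_*$ of minimum level exactly $j$. ∎

### A.5 Proof of Lemma 4

**States.** We use the disjoint union of $|B_0|$ copies of $F[B_1,\dots,B_r]$, which is an $L$-frame. Initially all the $B_j$ are singletons. For each world $x$ of $F$, an atom $\rho_x$ marks the copies of $x$. The copies of $x_*$ are called *leaves* and are the designated worlds. We identify them with the tuples in $B_0\times\dots\times B_r$. A *$j$-node* is a prefix $(b_0,\dots,b_j)$, and its *children* are its extensions by one coordinate. Apart from the $\rho_x$, and the location atoms introduced below, atoms matter only at leaves.

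For $j<r$, take a closed walk $x_*,C_1,x_1,\dots,C_s,x_s=x_*$ of minimum level $j$, where $C_t$ is an $i_t$-cell. Put
$$\langle j\rangle\varphi:=\Diamond_{i_1}(\rho_{x_1}\wedge\Diamond_{i_2}(\rho_{x_2}\wedge\dots\Diamond_{i_s}(\rho_{x_s}\wedge\varphi)\dots)).$$
Every step along the walk preserves coordinates $0,\dots,j$. The minimum level is attained at a cell, and the step through that cell can change all later coordinates freely. So $\langle j\rangle\varphi$ holds at a leaf iff $\varphi$ holds at some leaf of the same $j$-node.

**Programs.** The following operations are realized by $L$-actions.

- A simultaneous *assignment* $p:=\varphi$ uses one event, with precondition $\top$.
- A *test* of $\varphi$ uses one event, with precondition $\rho_{x_*}\to\varphi$. It is applicable iff all leaves satisfy $\varphi$, and then it changes nothing.
- The operation $\mathrm{split}_j$ uses the frame of the above form with $B'_j=\{0,1\}$ and all other sets singletons. Copies of $x$ have precondition $\rho_x$. The two copies of $x_*$ are designated, and each sets an atom $e$ to its $j$-th coordinate. The update replaces $B_j$ with $B_j\times\{0,1\}$. It thus duplicates every $j$-node, and $e$ tells the two copies apart.

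Control flow is encoded by location atoms, each true everywhere or nowhere. Every event checks the current location and sets the next one. A program built from these operations therefore translates into a task of polynomial size, whose goal is the accepting location. All its reachable states are $L$-states.

**Counters.** Let $N_r=2^m$ and $N_{j-1}=2^{N_j}$, so that $N_0=\exp_{r+1}(m)$. Each $j$-node will have a *value* modulo $N_j$, and an atom $z_j$ will mark the $j$-nodes of value zero.

The value of a leaf is written in atoms $p_1,\dots,p_m$. For $j\ge1$, an atom $\beta_j$, constant on each $j$-node, stores a bit. A $(j-1)$-node is *complete* if its children take all $N_j$ values and children of equal value have equal bits. Its value is then the number whose $a$-th binary digit, for $0\le a<N_j$, is stored in its children of value $-a$.

We define a program $\mathrm{Inc}_j$ under the assumption that all nodes of depths $j,\dots,r-1$ are complete and $z_j,\dots,z_r$ are correct. It adds one to the value of every $j$-node, preserves the values of deeper nodes, and maintains the assumption. The program $\mathrm{Inc}_r$ is a single assignment. Given $\mathrm{Inc}_j$, define
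$$\mathrm{Loop}_j(P):\qquad s_j:=z_j;\quad\textbf{repeat }P;\ \mathrm{Inc}_j\ \textbf{ until }s_j\to z_j .$$
The loop exits by the test $s_j\to z_j$ and continues by the test $s_j\to\neg z_j$. We use it only when some $j$-node has value zero, and when $P$ preserves $s_j$ and the values at depths $\ge j$, possibly while duplicating nodes. Exactly one of the two tests then succeeds in each round, and there are exactly $N_j$ rounds. In round $a$, counting from zero, $z_j$ marks the nodes whose initial value was $-a$. At the end, their values are restored.

The program $\mathrm{Inc}_{j-1}$ is binary addition with carry $\gamma_j$:
$$\gamma_j:=\top;\quad \mathrm{Loop}_j\Big((\beta_j,\gamma_j):=\big(\beta_j\oplus(z_j\wedge\gamma_j),\ \gamma_j\wedge\langle j-1\rangle(z_j\wedge\beta_j)\big)\Big);\quad z_{j-1}:=\neg\langle j-1\rangle\beta_j .$$
Here $\oplus$ is exclusive or. The inner program $\mathrm{Inc}_j$ does not change $\beta_j$, $\gamma_j$ or $s_j$, so correctness follows by induction. Replacing $z_j\wedge\beta_j$ with $z_j\wedge\neg\beta_j$ in the carry gives the decrement $\mathrm{Dec}_{j-1}$. The decrement $\mathrm{Dec}_r$ is a single assignment.

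**Building the counters.** For $t=1,\dots,m$, execute $\mathrm{split}_r;\ p_t:=e$. Then set $z_r:=\bigwedge_t\neg p_t$. The leaves of each $(r-1)$-node, or of the whole state if $r=0$, now take all values. Next, for $j=r,\dots,1$, execute
$$\beta_j:=\bot;\quad \mathrm{Loop}_j\big(\mathrm{split}_{j-1};\ \beta_j:=\beta_j\vee(z_j\wedge e)\big);\quad z_{j-1}:=\neg\langle j-1\rangle\beta_j .$$
Round $a$ makes both choices for digit $a$. Each $(j-1)$-node is therefore replaced with complete copies taking all $N_{j-1}$ values, which is what the next stage requires. At the end, the 0-nodes take all $N_0$ values.

**Simulation.** Take a deterministic Turing machine and an input on which it uses at most $\exp_{r+1}(m)$ tape cells, with $m$ polynomial in the input length. Tape cell $a$ is stored, in further atoms, at the 0-nodes whose value is initially $-a$. The atom $z_0$ marks the head position.

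A symbol $\sigma$ is read by the test $z_0\to\sigma$. Exactly one such test succeeds, because nodes of value zero exist and carry the same symbol. Writing is an assignment conditional on $z_0$, and the head moves by $\mathrm{Inc}_0$ and $\mathrm{Dec}_0$. The program builds the counters, writes the input and simulates the machine. It is deterministic and, since $r$ is fixed, has polynomial size. The task has a solution iff the machine accepts.

**Single-pointed tasks.** For $r\ge1$, keep $B_0$ a singleton and omit the building stage $j=1$. Store the tape on the 1-nodes, which take $N_1=\exp_r(m)$ values. Designate only one event in each split, and replace every test of $\varphi$ with a test of $\neg\langle0\rangle\neg\varphi$. For $r=0$, one-world states and one-event actions already express propositional STRIPS planning, which is PSPACE-hard [8]. ∎

## B Strengthening the Principle of Commutativity

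### B.1 Proof of Lemma 5

Take an $L$-template of height $r$, the rank of $L$.

*Claim.* Let $x,y$ lie in a cell $C$ of level at least $h\ge1$. Then the $i$-cell of $x$ has level below $h$ iff the $i$-cell of $y$ does.

Suppose that this holds for $x$ but not for $y$, and let $C$ be a $j$-cell. Take $B_h=\{0,1\}$ and all other sets singletons. In $F[B]$, the copies of $x$ and $y$ satisfy $x_1R_ix_0R_jy_0$. Commutativity gives a world $z$ with $x_1R_jzR_iy_0$. Both of these steps preserve coordinate $h$, which must then be both 1 and 0 at $z$. This proves the claim.

For $h<r$, follow a closed walk from $x_*$ of minimum level $h$ up to its first cell of level $h$. Say that this is an $i$-cell. All earlier cells have level at least $h+1$. Applying the claim along the walk with threshold $h+1$, and with threshold $h$ if $h\ge1$, shows that the $i$-cell of $x_*$ has level exactly $h$. So the $n$ cells of $x_*$ take at least $r$ distinct levels. ∎

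### B.2 Proof of Lemma 6

Suppose that $F$ is commuting and has no class as in the statement. We bound the length of paths in terms of $n$ and $k$.

*Claim.* Every $R_G$-class $K$ is the union of at most $k^{|G|-1}$ cells.

This is clear if $|G|=1$. Otherwise, take $i\ne j$ in $G$ and $w\in K$. By commutativity, the $i$-cell of $w$ meets every $R_{G\setminus\{i\}}$-class in $K$, whereas each $j$-cell lies within one such class. So the number of these classes is at most the number of $j$-cells in the $R_{\{i,j\}}$-class of $w$. The same holds with $i$ and $j$ exchanged. For one of the two agents, removing it from $G$ therefore splits $K$ into fewer than $k$ classes. The claim follows by induction.

We now use induction on $n$. For $n=1$, a path has at most one cell. For $n\ge2$, apply the induction hypothesis to the frames obtained by omitting one agent. It gives $\mu$ such that any $\mu$ consecutive cells of a path include a cell of every agent.

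Consider a path $w_0,C_1,w_1,\dots,C_N,w_N$ with $N$ large. By the claim, some cell $D_0$ contains $w_t$ for all $t$ in a set $T_0\subseteq\{0,\dots,N-\mu\}$ of size at least $(N-\mu)/k^{n-1}$. Say that $D_0$ is an $i$-cell.

Suppose that $s<\mu$ and that an $i$-cell $D_s$ contains $w_{t+s}$ for all $t\in T_s$. The cells $C_{t+s+1}$, for $t\in T_s$, are distinct and meet $D_s$, so at most one is an $i$-cell. At least $(|T_s|-1)/n$ of them are cells of a single agent $j\ne i$. If this number is at least $k$, then the $R_{\{i,j\}}$-class containing $D_s$ has fewer than $k$ $i$-cells. One of these, $D_{s+1}$, contains $w_{t+s+1}$ for at least $(|T_s|-1)/(nk)$ of the indices $t$ for which $C_{t+s+1}$ is a $j$-cell. Let $T_{s+1}$ consist of these indices.

If $N$ is large enough in terms of $n,k,\mu$, the construction runs for $\mu$ steps and $T_\mu$ is nonempty. For $t\in T_\mu$, none of $C_{t+1},\dots,C_{t+\mu}$ is an $i$-cell. This contradicts the choice of $\mu$. ∎

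### B.3 Proof of Theorem 6

Call a connected commuting three-agent frame *narrow* if at most one agent has more than three cells. Images of narrow frames are narrow. Consecutive cells of a path belong to different agents, so a path in a narrow frame has at most 13 cells. By the proof of (2⇒3) in Theorem 2, narrow frames are $(13,3)$-small.

For a prime $p$, define a frame $X_p$ of triples over $\mathbb Z_p\cup\{\infty\}$, in which agent $i$ knows coordinate $i$. It contains all triples with some coordinate $\infty$, together with the *regular* triples $(a,a,a)$ and $(a,a+1,a)$ for $a\in\mathbb Z_p$. Any two cells of different agents meet, so $X_p$ is connected and commuting. It has at most $(p+1)^3$ worlds, and its incidence graph has a path with $2p$ cells.

*Claim.* Every image of $X_p$ is narrow or has at least $p$ worlds.

Let $f$ be a p-morphism onto a frame that is not narrow. Call two values of coordinate $i$ equivalent if their $i$-cells have the same image, and let $k_i$ be the number of classes. The triple of classes of a world depends only on its image. Hence the $i$-cells of equivalent values realize the same triples of classes.

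Let $\{i,j,l\}=\{1,2,3\}$. The $i$-cell of $\infty$ realizes every pair of classes in coordinates $j,l$. Any other $i$-cell has exactly two regular triples, so it realizes at most two pairs in which neither class contains $\infty$. Thus $\infty$ is alone in its class for coordinate $i$ whenever $(k_j-1)(k_l-1)\ge3$. Two of the numbers $k_i$ are at least 4. So $\infty$ is alone in its class in the third coordinate, which then has at least two classes. It follows that $\infty$ is alone in its class in all three coordinates. In particular, a world is regular iff none of its classes is $\{\infty\}$.

Let $c_{2a}$ be the class of $a$ in coordinate 2, and $c_{2a+1}$ its class in coordinate 1, with indices taken modulo $2p$. Considering the regular triples of a cell shows that $c_t$ determines the set $\{c_{t-1},c_{t+1}\}$. Hence $(c_{t-1},c_t)$ determines $c_{t+1}$. If $f(a,a,a)=f(b,b,b)$ with $a\ne b$, the sequence has period $2(b-a)$, and so period 2, as $p$ is prime. Then $k_1=k_2=2$ and the image is narrow, a contradiction. This proves the claim.

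Choose a computable sequence of primes with $p_{t+1}>t(p_t+1)^3$. Let $\mathcal K$ consist of the narrow frames and the images of the $X_{p_t}$, and let $L$ be the set of formulae valid on $\mathcal K$. The logic $L$ is commutative, and it has infinite rank by Theorem 2.

The connected $L$-frames are exactly the members of $\mathcal K$. Indeed, $\Box_1\Box_2\Box_3$ is the universal modality on connected commuting frames. Each such frame $G$ therefore has a Jankov–Fine formula [5], which is satisfiable in a connected commuting frame $H$ iff $G$ is an image of $H$. If $G$ is an $L$-frame, this formula is satisfiable in some member of $\mathcal K$, and $\mathcal K$ is closed under images. By the claim, a connected frame $G$ is an $L$-frame iff it is narrow or an image of some $X_{p_t}$ with $p_t\le|G|$. So $L$-frames can be recognized.

Finally, take an $L$-task whose actions have at most $s\ge1$ events. By Lemma 1, narrow components of minimal states over its atoms have bounded size. Choose $t\ge s$ such that $N=(p_t+1)^3$ exceeds this bound and the size of the initial state. By the claim and the choice of the primes, no member of $\mathcal K$ that is not narrow has size in $(N,sN]$.

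If all components of a state have at most $N$ worlds, then after an update and contraction they have at most $sN$. If the result is an $L$-state, they must again have at most $N$. Only finitely many minimal states, up to isomorphism, are therefore reachable through $L$-states, and breadth-first search decides the task. ∎
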